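\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{algorithm,algpseudocode}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cW}{\mathcal{W}}
\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator{\spn}{span}

\begin{document}

\title{Bayesian Optimization Learns Its Own Embedding:\\ Convergence Rates for Concurrent Dimension Reduction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{quotation}
\noindent{\bf Abstract:}
High-dimensional Bayesian optimization is often run in a $d$-dimensional subspace of $\R^D$ that is re-estimated after every evaluation. Each new point lies in the current estimate, so a wrong subspace may simply confirm itself. Hu, Li and Cai (2024) proposed such a concurrent algorithm and left its convergence open. We prove convergence for noise-free evaluations and every fitting rule under which the projected data have an interpolant of bounded norm. A fixed random initial design of order $D$ points is enough for expected improvement to recover the exact subspace and the global maximum. With fewer than $d(D-d)$ points this guarantee fails. For a Mat\'ern kernel of smoothness $\nu>2$, adding any small fixed multiple of the posterior standard deviation to the acquisition function gives simple regret $O(N^{-\nu/d})$, the minimax order for a known subspace. With polynomially many initial points the constant is polynomial in $D$, and the result extends to box constraints. At a nondegenerate boundary maximum, where a wrong subspace is costly, unmodified expected improvement has subspace error $O(N^{-\nu/d})$ and regret $O(N^{-2(\nu-1)/d})$.

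\vspace{9pt}
\noindent{\it Key words and phrases:} Expected improvement, high-dimensional BO, learned embedding, simple regret.
\end{quotation}

\section{Introduction}

Bayesian optimization (BO) maximizes an expensive function by fitting a Gaussian process to past evaluations and letting an acquisition function select the next one. Its guarantees deteriorate quickly with the dimension $D$ of the input. A common remedy is to assume that $f(x)=g(B^Tx)$ for a $D\times d$ matrix $B$, estimate the column space of $B$, and search there. This column space is called the effective dimension reduction (EDR) space.

Hu, Li and Cai \cite{HLC} gave two algorithms of this kind, both based on minimum average variance estimation (MAVE) \cite{XTLZ} and expected improvement (EI). The \emph{sequential} algorithm estimates the subspace once, from $N_0$ random points. Their bound on its simple regret after $N$ evaluations is
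\begin{equation}\label{old}
O_P\big(N_0^{-3/(D+4)}\log N_0+(N-N_0)^{-1/d}\big).
\end{equation}
This bound calls for about $\epsilon^{-(D+4)/3}$ random points to reach accuracy $\epsilon$. The \emph{concurrent} algorithm re-estimates the subspace from all the data after every evaluation, and was given no guarantee.

There is reason to doubt that it has one. On any subspace, $f$ is exactly a function of the coordinates in that subspace, so points chosen there cannot by themselves show that the subspace is wrong. Moreover, the Gaussian process is misspecified, and all its inputs move whenever the subspace changes.

We show that the concurrent loop nevertheless corrects itself. The points chosen by the optimizer determine the link function $g$ with increasing accuracy. As they do, the fixed initial points, which lie off the subspace, become increasingly accurate measurements of $B$. The resulting inequality (Lemma \ref{calib}) bounds the subspace error by a multiple of the largest posterior standard deviation of the low-dimensional model. It remains to control how quickly EI reduces that standard deviation. This is the hardest step, because EI returns to a region of low values only when the expected improvement everywhere else is exponentially small.

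We impose one condition on the subspace estimate: the projected data must have an interpolant of bounded norm. Subject to this, the estimate may change arbitrarily at every step. The results therefore cover MAVE with this side constraint. They make no claim about unconstrained MAVE, noisy evaluations or the cost of computing the estimate.

Section 2 sets out the model and Section 3 reviews earlier work. Section 4 describes the algorithm. Section 5 states and proves the main results on a ball, and Section 6 treats other convex domains. The supporting lemmas are proved in the appendices.

\section{Preliminary background}

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_2$ for the spectral norm and $\cB(r)$ for the closed ball of radius $r$ about the origin. A \emph{frame} is a $D\times d$ matrix with orthonormal columns, where $1\le d<D$ and $d$ is known. A set is \emph{$h$-dense} in $\Omega$ if every point of $\Omega$ is within distance $h$ of it. The least such $h$ is its \emph{fill distance}.

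An algorithm observes $y_n=f(x_n)$ at points $x_n$ of a domain $\cX\subset\R^D$. With $y_n^*=\max_{i\le n}y_i$, its simple regret is
\[
r_N=\max_{\cX}f-y_N^*.
\]

\subsection{The linear dimension reduction framework}

We assume that $f(x)=g(B^Tx)$ for an unknown frame $B$ and an unknown link $g$. The error of a frame $A$ is
\[
\Delta(A)=\|(I-BB^T)A\|_2=\|(I-AA^T)B\|_2 .
\]
Until Section 6, $\cX\subset\R^D$ and $\cZ\subset\R^d$ are the balls of radius $\varrho=\sqrt{D+2}$. This choice gives the uniform distribution on $\cX$ identity covariance, so that different values of $D$ can be compared. For fixed $D$ it differs from the ball in \cite{HLC} by a change of length-scale.

\subsection{The Gaussian process model and expected improvement}

The prior has mean zero and a fixed isotropic Mat\'ern kernel $k$ of smoothness $\nu>2$, with $k(z,z)=1$. Let $\cH$ be its reproducing kernel Hilbert space (RKHS) on $\R^d$, with norm $\|\cdot\|$. Given data $(z_i,y_i)_{i\le n}$, the posterior mean $\mu_n$ is the interpolant of least norm. The posterior standard deviation is
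\begin{equation}\label{power}
\sigma_n(z)=\sup\{\varphi(z):\|\varphi\|\le1,\ \varphi(z_1)=\dots=\varphi(z_n)=0\};
\end{equation}
see \cite{KHSS}. Let $\phi$ and $\Phi$ be the standard normal density and distribution function, and put $H(s)=s\Phi(s)+\phi(s)$. The expected improvement is
\[
\mathrm{EI}_n(z)=\sigma_n(z)\,H\Big(\frac{\mu_n(z)-y_n^*}{\sigma_n(z)}\Big),
\]
read as $(\mu_n(z)-y_n^*)^+$ when $\sigma_n(z)=0$. It satisfies
\begin{equation}\label{EIb}
(\mu_n-y_n^*)^+\le \mathrm{EI}_n\le(\mu_n-y_n^*)^++\sigma_n .
\end{equation}

\section{Literature review on BO with embeddings}

One group of methods draws the subspace at random, beginning with REMBO \cite{WHZMD}; see \cite{Qian} for a recent variant. A second group estimates it from evaluations made for that purpose. This includes the finite-difference schemes of \cite{FSV,DKC} and the sequential algorithm of \cite{HLC}. With exact evaluations, finite differences already remove $D$ from the exponent in \eqref{old}. Our question is whether the optimizer's own evaluations can do so. Structure-adaptive regression \cite{HJPS,DJS} also has exponents free of $D$, for a growing design spread through the ambient domain. Some nondegeneracy of the link is needed for tractable recovery \cite{MUV}.

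A third group learns the subspace during the search. It includes SIR-BO \cite{ZLS}, PCA-BO \cite{RWBBD} and the concurrent algorithm of \cite{HLC}. Sunkara and Tripathy \cite{ST} use learned subspaces in partition-based optimization. We know of no earlier proof that a loop of this kind recovers the exact subspace from a fixed initial design. The possibility that it settles on a wrong model is familiar from adaptive control \cite{BV}.

For a known subspace, Vazquez and Bect \cite{VB} proved that EI is consistent. Bull \cite{Bull} proved that the minimax simple regret on an RKHS ball has order $N^{-\nu/d}$, and that EI attains $O(N^{-1/d})$ when $\nu>1$. Sampling at the largest posterior variance is analyzed in \cite{SH}. We claim no new worst-case rate for a known subspace.

Our proofs borrow several tools. Lemma \ref{rkhs} collects standard facts, including a sampling inequality as in \cite{WR}. Lemma \ref{twostep} builds on Bull's comparison of expected and actual improvement. Lemma \ref{rank}(a) is a volume argument of the kind used for the eluder dimension \cite{RVR}. The counting step in Lemma \ref{cluster} is the monotone path argument of Erd\H{o}s and Szekeres \cite{ES} and Chv\'atal and Koml\'os \cite{CK}.

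\section{Methodology}

Fix $R\ge1$ with $\|g\|\le R$. Call a frame $A$ \emph{admissible at time $n$} if
\begin{equation}\label{adm}
\varphi(A^Tx_i)=y_i\quad(i\le n)\qquad\text{for some $\varphi\in\cH$ with $\|\varphi\|\le R$.}
\end{equation}
The true frame $B$ is always admissible. When the projected points are distinct, \eqref{adm} says that $Y^T\Sigma_A^{-1}Y\le R^2$, where $Y=(y_i)$ and $\Sigma_A=(k(A^Tx_i,A^Tx_j))$.

One may optimize the MAVE criterion, the marginal likelihood or any other criterion subject to \eqref{adm}. One may also minimize the norm of the interpolant over $A$, which gives an admissible frame without knowledge of $R$.

\begin{algorithm}[ht]
\caption{Concurrent BO with an admissible fit}\label{alg}
\begin{algorithmic}[1]
\Require $N_0$, the kernel $k$, and $\theta\in[0,1]$.
\State Evaluate $f$ at independent uniform points $x_1,\dots,x_{N_0}$ of $\cX$.
\For{$n=N_0,N_0+1,\dots$}
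\State Choose any frame $A_n$ that is admissible at time $n$.
\State Compute $\mu_n$ and $\sigma_n$ from $(A_n^Tx_i,y_i)_{i\le n}$.
\State Choose $z_{n+1}\in\argmax_{\cZ}\alpha_n$, where $\alpha_n=\mathrm{EI}_n+\theta\sigma_n$.
\State Evaluate $f$ at $x_{n+1}=A_nz_{n+1}$.
\EndFor
\end{algorithmic}
\end{algorithm}

For $\theta=0$ this is the concurrent algorithm of \cite{HLC}, with admissibility required of the estimate in line 3. A \emph{run} is any sequence of choices allowed in lines 3 and 5. We write
\[
\Delta_n=\Delta(A_n),\qquad F_n(x)=\mu_n(A_n^Tx),\qquad \bar\sigma_n=\max_{\cZ}\sigma_n,\qquad e_n=\max_{\cZ}\alpha_n .
\]

\section{Theoretical Analysis}

Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $d$, $k$, $R$ and the number $\kappa$ in (A2) below. In particular they do not depend on $D$. Put
\[
L=D\log(N_0/D),\qquad q=\binom{D+\lfloor\nu\rfloor}{D},\qquad \delta=\tfrac12\min(1,\nu-2).
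\]
Thus $q$ is the dimension of the space of polynomials of degree at most $\lfloor\nu\rfloor$ on $\R^D$.

\subsection{Reproducing kernel Hilbert space}

The space $\cH$ is the Sobolev space of order $\nu+d/2$, with an equivalent norm. We use the following properties.

\begin{lem}\label{rkhs}
Let $\varphi\in\cH$.
\begin{enumerate}
\item[(a)] We have $|\varphi|\le\|\varphi\|$. The gradient, the Hessian and the $\delta$-H\"older constant of the Hessian are bounded by $C\|\varphi\|$.
\item[(b)] On any ball of radius $h\le1$, some polynomial $P$ of degree at most $\lfloor\nu\rfloor$ satisfies $|\varphi-P|+h|\nabla(\varphi-P)|\le Ch^\nu\|\varphi\|$.
\item[(c)] If $\Omega$ is convex, $\cB(1)\subset\Omega\subset\cB(r)$, and $S$ is $h$-dense in $\Omega$, then
\[
\sup_\Omega|\varphi|\le Cr^{2\nu}\big(h^\nu\|\varphi\|+\sup_S|\varphi|\big).
\]
\item[(d)] For $h\le1$, $\sup_{\cZ}|\nabla\varphi|\le C(h^{\nu-1}\|\varphi\|+h^{-1}\sup_{\cZ}|\varphi|)$.
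\item[(e)] If $h_n$ is the fill distance of $\{A_n^Tx_i\}_{i\le n}$ in $\cZ$, then $\bar\sigma_n\ge c\min(h_n,1)^\nu$.
\end{enumerate}
\end{lem}

\subsection{Simple regret bounds}

Our assumptions are as follows.

\medskip
\noindent(A1) $f(x)=g(B^Tx)$, where $B$ is a frame and $\|g\|\le R$.

\noindent(A2) For every unit vector $v\in\R^d$ there is $z\in\cB(1)$ with $|v^T\nabla g(z)|\ge\kappa$, where $\kappa>0$.

\medskip
Condition (A2) says that all $d$ directions matter. It holds for some $\kappa$ if the Hessian of $g$ at the origin has full rank, as is assumed in \cite{HLC}.

\begin{thm}[Consistency]\label{cons}
If $N_0\ge CD$, there is an event $\cE$, depending only on the initial points and of probability at least $1-(D/N_0)^D$, on which the following holds. For every $f$ satisfying (A1) and (A2), every $\theta\in[0,1]$ and every run,
\[
r_N\to0,\qquad\Delta_N\to0,\qquad\sup_{\cX}|F_N-f|\to0 .
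\]
\end{thm}

\begin{thm}[The rate for a known subspace]\label{rate}
Let $N_0\ge CD$ and $\theta>0$. On $\cE$, for every $f$ satisfying (A1) and (A2), every run and every $N>N_0$,
\[
r_N+\Delta_N+\sup_{\cX}|F_N-f|\le C_*(N-N_0)^{-\nu/d},
\]
where $C_*$ depends only on $d,k,R,\kappa,\theta,D$ and $N_0$. There is also a constant $C_\theta$, depending only on $d,k,R,\kappa$ and $\theta$, such that one can take $C_*=(D\log N_0)^{C_\theta}$ whenever $N_0\ge D^{C_\theta}$.
\end{thm}

Hence $\mathrm{poly}(D)\,\epsilon^{-d/\nu}$ evaluations suffice for regret $\epsilon$. The exponent is the one that is minimax on an RKHS ball when $B$ is known \cite{Bull}.

We next consider $\theta=0$. A frame with error $\Delta<1$ can reach every $z$ with $|z|\le\varrho\sqrt{1-\Delta^2}$. An interior maximum can therefore be found in a slightly wrong subspace, and it is a maximum on the boundary that makes continued learning necessary. We treat that case under the usual second-order condition.

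\medskip
\noindent(A3) The link has a unique maximizer $z^*$ on $\cZ$. It satisfies $|z^*|=\varrho$ and $\nabla g(z^*)=\lambda z^*$ with $\lambda>0$, and $\nabla^2g(z^*)-\lambda I$ is negative definite on the orthogonal complement of $z^*$.

\begin{thm}[Unmodified expected improvement]\label{pure}
Assume (A1)--(A3), and let $N_0\ge CD$ and $\theta=0$. On $\cE$, every run satisfies
\[
\Delta_N+\sup_{\cX}|F_N-f|=O(N^{-\nu/d}),\qquad r_N=O(N^{-2(\nu-1)/d}).
\]
The implied constants may depend on $f$, $D$ and $N_0$.
\end{thm}

So EI, with no added exploration, learns the whole objective at the $d$-dimensional rate. Its regret is $o(N^{-\nu/d})$, which is possible because (A3) restricts the link. For $\theta=0$ without (A3) we prove consistency only.

The last result shows that the order of $N_0$ in Theorem \ref{cons} cannot be reduced.

\begin{thm}[Self-confirming subspaces]\label{lower}
Assume (A1) with $\|g\|<R$, and (A3). Suppose that for every $v\ne0$ the function $v^T\nabla g$ is nonzero almost everywhere on $\cZ$. If $N_0<d(D-d)$, then almost surely there is a frame $A$ with $\Delta(A)>0$ such that the choice $A_n=A$ is admissible forever, for any $\theta$, and gives $\inf_Nr_N>0$.
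\end{thm}

A small positive multiple of $\exp(-|z-z_0|^2)$ with $|z_0|>\varrho$ satisfies these hypotheses, and satisfies (A2) for some $\kappa$. Theorem \ref{lower} concerns guarantees that hold for all admissible fits. It is not a lower bound for arbitrary algorithms.

\subsection{Proof of the main theorems}

The kernel is isotropic, so multiplying $A_n$ on the right by an orthogonal matrix changes neither $F_n$ nor the possible values of $x_{n+1}$. We may thus assume that $A_n^TB$ is symmetric and positive semidefinite. Then $\|A_n^TB-I\|_2\le\Delta_n^2$, and
\begin{equation}\label{align}
\|A_n-B\|_2\le2\Delta_n,\qquad |(A_n-B)^Tx|\le\Delta_n^2|x|+\Delta_n|(I-BB^T)x| .
\end{equation}

For $t\ge N_0$, let $\cW_t$ be the set of functions
\[
u(x)=\varphi(A_n^Tx)-\psi(B^Tx),\qquad n\ge t,\quad\|\varphi\|,\|\psi\|\le R,
\]
that vanish at $x_1,\dots,x_t$. Put $w_t(x)=\sup_{u\in\cW_t}|u(x)|$. This quantity is nonincreasing in $t$, and by \eqref{power} and \eqref{adm},
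\begin{equation}\label{dom}
\sigma_t(A_t^Tx)\le w_t(x),\qquad|F_t(x)-f(x)|\le w_t(x).
\end{equation}
Let $p_t$ be whichever of $x_{t+1}$ and $x_{t+2}$ has the larger value of $w_t$, and define
\[
\epsilon_t=w_t(p_t),\qquad\bar w_t=\sup_{\cX}w_t,\qquad\bar\Delta_t=\sup_{n\ge t}\Delta_n .
\]
The proofs rest on the next four lemmas, which are proved in Appendix \ref{appB}.

\begin{lem}\label{calib}
If $N_0\ge CD$, there is an event $\cE$, depending only on the initial points and of probability at least $1-e^{-L}$, on which (A1) and (A2) imply, for every run and all $m\ge N_0$,
\[
\bar\Delta_m\le CL^{\nu/d}\min\big(N_0^{-\nu/d},\bar\sigma_m\big),\qquad\bar w_m\le L^C\bar\sigma_m .
\]
\end{lem}

\begin{lem}\label{twostep}
For all $t\ge N_0$ we have $e_{t+1}\le7\epsilon_t$, \ $r_{t+1}\le8\bar w_t$ \ and \ $e_t\ge\exp(-C/\bar\sigma_t^2)$.
\end{lem}

\begin{lem}\label{cells}
Let $\cT$ be a set of times $t\ge m$, all of the same parity, with $\epsilon_t\ge\epsilon$, where $0<\epsilon\le\bar w_m$. Suppose that $\{p_t:t\in\cT\}$ has diameter at most $\rho$.
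\begin{enumerate}
\item[(a)] Put $\ell=c(\epsilon/q)^{1/\nu}$. If $\rho\bar\Delta_m\le\ell$, then $|\cT|\le C(1+\rho/\ell)^d\,q\log(7q\bar w_m/\epsilon)$.
\item[(b)] If $\epsilon=\omega^{1+\delta/8}$ and $\rho^2\le\omega^{1-\delta/16}$, with $\omega$ small enough in terms of $D$, then $|\cT|$ is bounded by a number depending only on $q$ and $\delta$.
\end{enumerate}
\end{lem}

\begin{lem}\label{cluster}
In the setting of Theorem \ref{pure}, allow $C$ to depend on $f$, $D$ and $N_0$. There is a time $n_1$ with the following property. Let $\beta\ge1$ and $\gamma>0$. Let $\cT$ be a finite set of times $t\ge n_1$, all of the same parity, with
\[
\min(e_t,e_{t+1})\ge e^{-\beta^2},\qquad\beta\epsilon_t\le\gamma .
\]
Then $\{p_t:t\in\cT\}$ can be split into at most $C\{\log\log(16+1/\gamma)\}^C$ groups of diameter at most $C\sqrt\gamma$.
\end{lem}

\medskip
\noindent{\sc Proof of Theorem \ref{cons}.}
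Functions in $\cW_t$ are $C$-Lipschitz, so $p_t$ is at distance at least $\epsilon_t/C$ from $x_1,\dots,x_t$. A packing argument, applied to even and odd times separately, gives
\begin{equation}\label{pack}
\#\{t:\epsilon_t\ge\epsilon\}\le2(1+C\varrho/\epsilon)^D .
\end{equation}
Thus $\epsilon_t\to0$. Lemma \ref{twostep} gives $e_t\to0$ and then $\bar\sigma_t\to0$. By Lemmas \ref{calib} and \ref{twostep} and \eqref{dom},
\begin{equation}\label{cert}
r_N+\Delta_N+\sup_{\cX}|F_N-f|\le L^C\bar\sigma_m\qquad(N>m\ge N_0),
\end{equation}
and the theorem follows. \hfill$\square$

\medskip
\noindent{\sc Proof of Theorem \ref{rate}.}
Here $C$ may depend on $\theta$. For $s=1,\frac12,\frac14,\dots$, let $T(s)$ be the first $t\ge N_0$ with $\bar\sigma_t\le s$, so that $T(1)=N_0$. Fix $s\le\frac12$ and put $m=T(2s)$. For $m\le t\le T(s)-2$, Lemma \ref{twostep} gives
\[
\epsilon_t\ge e_{t+1}/7\ge\theta\bar\sigma_{t+1}/7\ge\theta s/7 .
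\]
We apply Lemma \ref{cells}(a) with $\epsilon=\theta s/7$ and $\rho=2\varrho$. By Lemma \ref{calib}, $\bar w_m/\epsilon\le L^C$ and
\[
\bar\Delta_m\le CL^{\nu/d}s^{1/\nu}\min(N_0^{-\nu/d},s)^{1-1/\nu}.
\]
Since $\varrho,q\le L^C$, the hypothesis $\rho\bar\Delta_m\le\ell$ holds whenever
\begin{equation}\label{start}
\min(N_0^{-\nu/d},s)\le L^{-C_1}
\end{equation}
for a suitable constant $C_1$. In that case $T(s)-T(2s)\le L^Cs^{-d/\nu}$.

If $N_0\ge D^{C_\theta}$ with $C_\theta$ large, then \eqref{start} holds for all $s$. Summation gives $T(s)-N_0\le L^Cs^{-d/\nu}$. For smaller $N_0$, \eqref{pack} bounds the time spent on the values $s>L^{-C_1}$, and the same estimate holds with a constant depending on $D$ and $N_0$.

Given $N>N_0$, take the smallest $s$ with $T(s)<N$. Then $N\le T(s/2)$, which bounds $s$ by the required multiple of $(N-N_0)^{-\nu/d}$. Now use \eqref{cert} with $m=T(s)$. \hfill$\square$

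\medskip
\noindent{\sc Proof of Theorem \ref{pure}.}
Here $C$ may depend on $f$, $D$ and $N_0$. Let $U(\beta)$ be the first $t\ge n_1$ with $e_t<e^{-\beta^2}$. It is finite because $e_t\to0$. Lemmas \ref{calib} and \ref{twostep} give
\begin{equation}\label{atU}
\bar\sigma_t+\bar\Delta_t+\bar w_t\le C/\beta\qquad\text{at }t=U(\beta).
\end{equation}
We claim that, for large $\beta$,
\begin{equation}\label{claim}
U(\beta)-U(\beta/2)\le C\beta^{d/\nu}.
\end{equation}
Put $m=U(\beta/2)$ and consider the times $m\le t\le U(\beta)-2$ of one parity. They satisfy $\min(e_t,e_{t+1})\ge e^{-\beta^2}$ and $e^{-\beta^2}/7\le\epsilon_t\le C/\beta$. We count them in two ranges.

\emph{Times with $\epsilon_t>\beta^{-32/\delta}$.} Divide them into $O(\log\beta)$ classes $\gamma/2<\beta\epsilon_t\le\gamma$, where $\gamma\le C$ is a power of two. Lemma \ref{cluster} splits each class into at most $C\log(16+1/\gamma)$ groups of diameter at most $\rho=C\sqrt\gamma$. Apply Lemma \ref{cells}(a) to each group with $\epsilon=\gamma/(2\beta)$. For large $\beta$ its hypothesis holds, because $\rho\bar\Delta_m\le C\sqrt\gamma/\beta$ while $\ell$ has order $(\gamma/\beta)^{1/\nu}$. Also $\bar w_m/\epsilon\le C/\gamma$. The number of times in this range is therefore at most
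\[
C\sum_\gamma\log^2(16+1/\gamma)\big(1+\gamma^{d(1/2-1/\nu)}\beta^{d/\nu}\big)\le C\log^3\beta+C\beta^{d/\nu},
\]
where we used $\nu>2$.

\emph{Times with $\epsilon_t\le\beta^{-32/\delta}$.} Divide them into classes $\omega^{1+\delta/8}<\epsilon_t\le\omega$, starting from $\omega=\beta^{-32/\delta}$. Since $\epsilon_t\ge e^{-\beta^2}/7$, there are $O(\log\beta)$ classes. Lemma \ref{cluster} with $\gamma=\beta\omega$ splits each into at most $C(\log\beta)^C$ groups. Their squared diameters are at most $C\beta\omega\le\omega^{1-\delta/16}$, so each has bounded size by Lemma \ref{cells}(b). This range contains at most $C(\log\beta)^C$ times, and \eqref{claim} follows.

Summing \eqref{claim} gives $U(\beta)\le C\beta^{d/\nu}$. For large $N$ we can thus choose $\beta$ of order $N^{\nu/d}$ with $t=U(\beta)<N$. The first assertion follows from \eqref{cert} and \eqref{atU}.

For the regret, \eqref{align} and \eqref{atU} give $\sup_{\cZ}|g-\mu_t|\le C/\beta$. By Lemma \ref{rkhs}(d) with $h=\beta^{-1/\nu}$, and \eqref{align} again, $f-F_t$ is $C\beta^{-1+1/\nu}$-Lipschitz on $\cX$. It vanishes at the best point observed by time $t$. By Lemma \ref{growth} in Appendix \ref{appA}, that point is within $C\sqrt{r_t}$ of $x^*=Bz^*$. Since $F_t(x^*)\le y_t^*+e_t$ by \eqref{EIb},
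\[
r_t\le e_t+(f-F_t)(x^*)\le e^{-\beta^2}+C\beta^{-1+1/\nu}\sqrt{r_t}.
\]
Hence $r_N\le r_t\le C\beta^{-2+2/\nu}\le CN^{-2(\nu-1)/d}$. \hfill$\square$

\medskip
\noindent{\sc Proof of Theorem \ref{lower}.}
Complete $B$ to an orthogonal matrix $(B,B_\perp)$. For $E\in\R^{(D-d)\times d}$, let $P_E$ be the orthogonal projection onto the range of $B+B_\perp E$. Consider the equations
\begin{equation}\label{self}
f(P_Ex_i)=y_i,\qquad i\le N_0 .
\end{equation}
They hold at $E=0$. There the gradient of the $i$th left-hand side with respect to $E$ is $G_i=B_\perp^Tx_i\,\nabla g(B^Tx_i)^T$.

For fixed $E\ne0$ we have $E\nabla g(B^Tx_i)\ne0$ almost surely, and $B_\perp^Tx_i$ has a density given $B^Tx_i$. So $G_i$ almost surely avoids any fixed proper linear subspace. Put $G_0=vz^{*T}$ for a fixed nonzero $v\in\R^{D-d}$. As $N_0+1\le d(D-d)$, induction shows that $G_0,\dots,G_{N_0}$ are almost surely linearly independent. By the implicit function theorem, \eqref{self} has solutions arbitrarily near zero with $v^TEz^*\ne0$.

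Let $A$ be a frame for such a solution and put $\varphi(z)=g(B^TAz)$. A change of variables in the Fourier integral gives $\|\varphi\|^2\le|\det B^TA|^{-1}\|g\|^2$, because the spectral density is radially decreasing; compare \cite[Lemma 3]{HLC}. So $\|\varphi\|\le R$ when $E$ is small. We have $\varphi(A^Tx)=f(P_Ex)$, which equals $f(x)$ at the initial points and on $\spn A$. Hence $A$ stays admissible.

Finally, $Ez^*\ne0$ means that the unique maximizer $Bz^*$ of $f$ is not in $\spn A$. Almost surely it is not an initial point either. By compactness the regret is bounded away from zero. \hfill$\square$

\section{Extension}

Now let $\cX$ be any convex body whose uniform distribution has mean zero and covariance $18^2I$, for example a suitably scaled cube. The factor $18$ only fixes the unit of length in (A2). In line 5 of Algorithm \ref{alg}, maximize over $\cZ_n=A_n^T\cX$. In line 6, take $x_{n+1}=A_nz_{n+1}$ if this point is in $\cX$, and otherwise any $x_{n+1}\in\cX$ with $A_n^Tx_{n+1}=z_{n+1}$. The limit of the alternating projections in \cite{HLC} is one such choice.

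\begin{thm}
For this algorithm, Theorem \ref{cons} holds when $N_0\ge D^C$, and Theorem \ref{rate} holds with its polynomial constant when $N_0\ge D^{C_\theta}$.
\end{thm}

\noindent{\sc Proof.}
We have $\cB(2)\subset\cX\subset\cB(\varrho)$ with $\varrho=18(D+1)$ \cite{KLS}. An isotropic log-concave density on $\R^j$ is bounded above everywhere, and below on $\cB(1/9)$, by positive constants depending only on $j$ \cite[Theorem 5.14]{LV}. Marginals of the uniform distribution on $\cX$ are log-concave, so they satisfy the density bounds used in the proof of Lemma \ref{calib}.

Replace $\cZ$ by $\cZ_n$ at time $n$. Lemma \ref{rkhs}(c) and (e) apply to these sets. The proofs of Lemmas \ref{calib}--\ref{cells} and Theorems \ref{cons}--\ref{rate} use line 6 only through $A_t^Tx_{t+1}=z_{t+1}$, with one exception. Step 4 in the proof of Lemma \ref{calib} needs $x_{t+1}\in\spn A_t$ whenever $|A_m^Tx_{t+1}|\le7/4$.

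If $N_0\ge D^C$, Step 3 of that proof already gives $\Delta_n\le1/(16\varrho)$ for all $n$. Then \eqref{align} yields $|z_{t+1}|\le7/4+\|A_t-A_m\|_2\,\varrho\le2$. So $A_tz_{t+1}\in\cX$, and $x_{t+1}=A_tz_{t+1}$ as required. \hfill$\square$

\appendix

\section{Two auxiliary lemmas}\label{appA}

\begin{lem}\label{rank}
Let $M$ be a $J\times J$ matrix of rank at most $q$.
\begin{enumerate}
\item[(a)] Suppose that $|M_{ji}|\le\eta$ for $i<j$, that $|M_{jj}|\ge\Lambda\eta$, and that all entries are bounded by $\Gamma\eta$, where $\eta>0$ and $\Lambda\ge1$. Then $(\Lambda/q)^J\le\Gamma^q$.
\item[(b)] Let $\omega_1\le\dots\le\omega_J$ belong to the grid $\{\omega_*^{(1+\delta/8)^l}:l=0,1,\dots\}$. Suppose that all entries are bounded by $2R+1$ and that
\[
|M_{ji}|\le\omega_i^{1+3\delta/8}\quad(i<j),\qquad|M_{jj}|\ge\omega_j^{1+\delta/4}.
\]
If $\omega_*$ is small enough in terms of $q$, $\delta$ and $R$, then $J<J_0$, where the integer $J_0$ depends only on $q$ and $\delta$.
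\end{enumerate}
\end{lem}

\noindent{\sc Proof.}
(a) Work in the column space of $M$. Let $K_0$ be the set of its vectors with all coordinates in $[-\eta,\eta]$. Let $K_j$ be the convex hull of $K_0$, the first $j$ columns and their negatives. The $j$th coordinate is bounded by $\eta$ on $K_{j-1}$. By Brunn's theorem and symmetry, the section of $K_{j-1}$ on which this coordinate is zero is the largest of the parallel sections. The body $K_j$ contains the double cone over that section whose apexes are the $j$th column and its negative. Hence $\mathrm{vol}\,K_j\ge(\Lambda/q)\,\mathrm{vol}\,K_{j-1}$. Since $K_J\subset\Gamma K_0$, the claim follows.

(b) Apply (a) to the indices sharing one value $\omega$, with $\eta=\omega^{1+3\delta/8}$, $\Lambda=\omega^{-\delta/8}\ge q\omega^{-\delta/16}$ and $\Gamma=\omega^{-2}$. There are at most $32q/\delta$ such indices. So if $J$ is large in terms of $q$ and $\delta$, we can select $q+1$ indices that are far apart in the grid. After relabelling,
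\[
\omega_i^{\delta/8}\le\omega_{i+1}^{2q+1},\qquad i=1,\dots,q .
\]
Expand the corresponding principal minor. For a permutation other than the identity, let $i$ be the least index that it moves. Its factor from column $i$ lies below the diagonal. The ratio of its term to the diagonal term is thus at most
\[
\omega_i^{\delta/8}\prod_{j>i}(2R+1)\omega_j^{-2}\le(2R+1)^q\omega_*
\]
in absolute value. This is less than $1/(q+1)!$ for small $\omega_*$. The minor is then nonzero, contradicting the bound on the rank. \hfill$\square$

\begin{lem}\label{growth}
Assume (A1) and (A3). There is $c_f>0$ such that every $F$ sufficiently close to $f$ in $C^2(\cX)$ has a maximizer $\hat x$ on $\cX$ with
\[
F(\hat x)-F(x)\ge c_f|x-\hat x|^2\qquad(x\in\cX).
\]
\end{lem}

\noindent{\sc Proof.}
Constants here depend on $f$. The unique maximizer of $f$ is $x^*=Bz^*$, and $\nabla f(x^*)=\lambda x^*$. The matrix $Q=\nabla^2f(x^*)-\lambda I$ equals $-\lambda I$ on the orthogonal complement of $\spn B$. With (A3), this makes $Q$ negative definite on the orthogonal complement of $x^*$. Hence $v^TQv\le-c|v|^2+C(x^{*T}v)^2$ for all $v$.

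A maximizer $\hat x$ of $F$ is close to $x^*$. So it lies on the sphere, and $\nabla F(\hat x)=\hat\lambda\hat x$ with $\hat\lambda$ close to $\lambda$. Put $v=x-\hat x$ and $b=(\varrho^2-|x|^2)/2\in[0,\varrho|v|]$, so that $\hat x^Tv=-b-|v|^2/2$. As $F\to f$ and $v\to0$, Taylor's formula gives
\[
F(x)-F(\hat x)=-\hat\lambda b+\tfrac12v^TQv+o(|v|^2)\le-\hat\lambda b+Cb^2-\tfrac c2|v|^2+o(|v|^2).
\]
This proves the bound for $|v|$ below a fixed threshold. For larger $|v|$ it follows from the uniqueness of $x^*$ and compactness. \hfill$\square$

\section{Proof of the supporting lemmas in Section 5}\label{appB}

\noindent{\sc Proof of Lemma \ref{rkhs}.}
(a) The first bound is the reproducing property. The others follow from the estimate $\int(1+|\xi|)^{2+\delta}|\hat\varphi(\xi)|\,d\xi\le C\|\varphi\|$, which is the Cauchy--Schwarz inequality.

(b) Split the Fourier integral at $|\xi|=1/h$. By Cauchy--Schwarz, the high-frequency part and its gradient are bounded by $Ch^\nu\|\varphi\|$ and $Ch^{\nu-1}\|\varphi\|$. The derivatives of order $\lfloor\nu\rfloor+1$ of the low-frequency part are bounded by $Ch^{\nu-\lfloor\nu\rfloor-1}\|\varphi\|$. Take $P$ to be the Taylor polynomial of the latter part.

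(c) Put $\tau=C'h$ with $C'$ large. If $2r\tau>1$, the bound follows from (a). Otherwise, for $z\in\Omega$, take $P$ from (b) on the ball $z+\cB(2r\tau)$. That ball contains $U=(1-\tau)z+\cB(\tau)\subset\Omega$, and $S\cap U$ is $2h$-dense in $U$. Markov's inequality for polynomials gives $\sup_U|P|\le2\sup_{S\cap U}|P|$. Also $|P(z)|\le Cr^\nu\sup_U|P|$. Combine these bounds with (b).

(d) Apply (b) and Markov's inequality on a ball of radius $h$ that lies in $\cZ$ and contains the given point.

(e) In \eqref{power}, use a smooth bump of radius $\min(h_n,1)$ and height $c\min(h_n,1)^\nu$, centered at a point of $\cZ$ farthest from the data. \hfill$\square$

\medskip
\noindent{\sc Proof of Lemma \ref{calib}.}
Let $\pi$ be the uniform distribution on $\cX$. Its marginal on a subspace of dimension $j\le2d$ has density proportional to $(1-|z|^2/\varrho^2)^{(D-j)/2}$ on $\cB(\varrho)$. This density is at most $C$ everywhere and at least $c$ on $\cB(7/4)$.

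The class of intersections of $4d$ half-spaces picks out at most $e^{CL}$ subsets of any $2N_0$ points, by Sauer's lemma. Let $\hat\pi$ be the empirical measure of the initial points. The relative Vapnik--Chervonenkis inequalities \cite[Theorem 5.1]{BBL} say that each of
\[
\sup_S\frac{\pi(S)-\hat\pi(S)}{\sqrt{\pi(S)}},\qquad\sup_S\frac{\hat\pi(S)-\pi(S)}{\sqrt{\hat\pi(S)}}
\]
exceeds $s$ with probability at most $4e^{CL-N_0s^2/4}$. So there is an event $\cE$ of probability at least $1-e^{-L}$ on which every set $S$ in the class satisfies
\begin{equation}\label{VC}
\tfrac12\pi(S)-CL/N_0\le\hat\pi(S)\le2\pi(S)+CL/N_0 .
\end{equation}

Let $\eta>0$ be a small constant, fixed below. Constants that depend on it are written $C_\eta$. Put $h_*=C_\eta(L/N_0)^{1/d}$, which is at most $\eta$ when $N_0/D$ is large enough. Applying \eqref{VC} to preimages of boxes gives two facts.
\begin{itemize}
\item[(i)] Let $V\supset\spn B$ be a subspace of dimension at most $2d$, with orthogonal projection $P_V$. For each $\xi\in V\cap\cB(3/2)$, some initial point has $|B^T(x_i-\xi)|\le h_*$ and $|P_Vx_i-\xi|\le2\eta$. Indeed, these conditions hold on the preimage of a box of probability at least $c(h_*\eta)^d$.
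\item[(ii)] For every frame $A$, a ball of radius $h_*$ contains $A^Tx_i$ for at most $C_\eta L$ indices $i\le N_0$.
\end{itemize}
Fix $n\ge N_0$ with $\Delta_n>0$. Put $V=\spn(A_n,B)$ and $\chi=\mu_n-g$.

\emph{Step 1: a coarse bound.} The function $f-F_n$ depends only on $P_Vx$ and vanishes at the initial points. By (i) it is bounded by $C\eta$ on $V\cap\cB(3/2)$. Its Hessian is bounded, so its gradient is at most $C\sqrt\eta$ on $V\cap\cB(1)$. Take unit singular vectors $v\in\R^d$ and $v'\in V$ with $A_n^Tv'=0$ and $B^Tv'=\Delta_nv$. Choose $z$ for $v$ by (A2). The derivative of $f-F_n$ at $Bz$ in the direction $v'$ is $\Delta_nv^T\nabla g(z)$. Hence
\begin{equation}\label{coarse}
\Delta_n\le C\sqrt\eta\qquad\text{for all }n\ge N_0 .
\end{equation}

\emph{Step 2: an error in the subspace forces an error in the link.} Now take unit singular vectors $v$ and $v'\in V$ with $B^Tv'=0$ and $A_n^Tv'=\Delta_nv$. Choose $z$ for $v$ by (A2), and apply (i) at $\xi=Bz+v'/4$. By \eqref{align} and \eqref{coarse}, the resulting point satisfies
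\[
B^Tx_i=z+O(\eta),\qquad(A_n-B)^Tx_i=\Delta_n\{v/4+O(\sqrt\eta)\},\qquad|A_n^Tx_i|\le3/2 .
\]
Interpolation gives $\chi(A_n^Tx_i)=g(B^Tx_i)-g(A_n^Tx_i)$. For small $\eta$, Taylor's formula therefore yields
\begin{equation}\label{rigid}
\sup_{\cB(3/2)}|\chi|\ge\kappa\Delta_n/8 .
\end{equation}

\emph{Step 3: the initial points control the link.} Apply (i) at $\xi=Bz$ for every $z\in\cB(3/2)$. The resulting points $B^Tx_i$ are $h_*$-dense in $\cB(3/2)$. They satisfy $|(A_n-B)^Tx_i|\le C\sqrt\eta\,\Delta_n$, and so
\[
|\chi(B^Tx_i)|=|\mu_n(B^Tx_i)-\mu_n(A_n^Tx_i)|\le C\sqrt\eta\,\Delta_n .
\]
Lemma \ref{rkhs}(c) and \eqref{rigid} give $\Delta_n\le Ch_*^\nu+C\sqrt\eta\,\Delta_n$. For small $\eta$ this means $\Delta_n\le Ch_*^\nu$.

\emph{Step 4: the optimizer's points control the link.} Let $N_0\le m\le n$, and put $h=C_\eta L^{1/d}h_m$ with $C_\eta$ large and $h_m$ as in Lemma \ref{rkhs}(e). Suppose that $h<h_*$. By comparing volumes, a ball of radius $h$ centered in $\cB(3/2)$ contains at least $(h/h_m-1)^d$ of the points $A_m^Tx_i$, $i\le m$. By (ii), they cannot all come from initial points. So the ball contains $A_m^Tx$ for some $x=x_{t+1}\in\spn A_t$ with $N_0\le t<m$.

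Since $|A_m^Tx|\le7/4$, \eqref{coarse} gives $|x|\le2$ and $|(I-BB^T)x|\le2\Delta_t\le C\sqrt\eta$. By \eqref{align}, $|(A_j-B)^Tx|\le C\sqrt\eta\,\Delta_j$ for $j=m,n$. As $\mu_n(A_n^Tx)=g(B^Tx)$, it follows that
\[
|\chi(A_m^Tx)|\le C\sqrt\eta\,(\Delta_n+\Delta_m).
\]
Fix $\eta$ small enough. Lemma \ref{rkhs}(c) and \eqref{rigid} now give $\Delta_n\le Ch^\nu+(\Delta_n+\Delta_m)/4$. Using this first for $n=m$ and then for general $n$, we get $\Delta_n\le Ch^\nu$. Together with Step 3, $\bar\Delta_m\le C\min(h_*,h)^\nu$ in all cases. Lemma \ref{rkhs}(e) turns this into the first assertion.

For the second, let $u(x)=\varphi(A_n^Tx)-\psi(B^Tx)$ belong to $\cW_m$. By \eqref{align},
\[
|u(x)-(\varphi-\psi)(A_m^Tx)|\le C\varrho\bar\Delta_m\qquad(x\in\cX).
\]
So $|\varphi-\psi|\le C\varrho\bar\Delta_m$ at the points $A_m^Tx_i$, $i\le m$. Lemma \ref{rkhs}(c) on $\cZ$, together with $|u|\le2R$, gives
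\[
\bar w_m\le C\varrho^{2\nu}\{\min(h_m,1)^\nu+\varrho\bar\Delta_m\}\le L^C\bar\sigma_m .\tag*{$\square$}
\]

\medskip
\noindent{\sc Proof of Lemma \ref{twostep}.}
By \eqref{EIb} and \eqref{dom},
\begin{equation}\label{two}
F_t\le y_t^*+e_t\ \text{ on }\cX,\qquad e_t\le y_{t+1}^*-y_t^*+3w_t(x_{t+1}).
\end{equation}
The first inequality applies to $x_{t+2}$, even though that point is chosen with a different frame. Hence
\[
y_{t+2}\le F_t(x_{t+2})+\epsilon_t\le y_t^*+e_t+\epsilon_t\le y_{t+1}^*+4\epsilon_t .
\]
The second inequality at time $t+1$ now gives $e_{t+1}\le7\epsilon_t$. Next, $f\le F_{t+1}+\bar w_t\le y_{t+1}^*+8\bar w_t$ on $\cX$. Finally, evaluation at a maximizer of $\sigma_t$ gives $e_t\ge\bar\sigma_tH(-2R/\bar\sigma_t)$. The last claim follows from $0<\bar\sigma_t\le1$ and $H(-s)\ge ce^{-s^2}$ for $s\ge0$. \hfill$\square$

\medskip
\noindent{\sc Proof of Lemma \ref{cells}.}
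For each $t\in\cT$ choose $u_t\in\cW_t$ with $|u_t(p_t)|\ge\epsilon/2$. Since the times have the same parity, $u_t(p_s)=0$ for $s<t$ in $\cT$.

(a) Split $\cT$ into at most $C(1+\rho/\ell)^d$ parts, on each of which the points $B^Tp_t$ have diameter at most $\ell$. On one part, \eqref{align} shows that the points $A_n^Tp_t$ have diameter at most $3\ell$ for every $n\ge m$. Apply Lemma \ref{rkhs}(b) to both terms of $u_t$. This gives a polynomial $P_t$ on $\R^D$, of degree at most $\lfloor\nu\rfloor$, that is within $C\ell^\nu\le\eta:=\epsilon/(6q)$ of $u_t$ at all points of the part. The matrix $(P_t(p_s))$ has rank at most $q$. Lemma \ref{rank}(a), with $\Lambda=2q$ and $\Gamma=7q\bar w_m/\epsilon$, bounds the size of the part by $q\log_2\Gamma$.

(b) Let $P_t$ be the quadratic Taylor polynomial of $u_t$ at one of the points. Its error at the others is at most $C\rho^{2+\delta}\le C\omega^{1+13\delta/32}\le\omega^{1+3\delta/8}$. Apply Lemma \ref{rank}(b) with every $\omega_j$ equal to $\omega$. \hfill$\square$

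\medskip
\noindent{\sc Proof of Lemma \ref{cluster}.}
The functions $F_n$ are bounded in $C^{2+\delta}(\cX)$ and converge uniformly to $f$ by Theorem \ref{cons}. So they converge in $C^2(\cX)$. Let $J_0$ be as in Lemma \ref{rank}(b), and let $\omega_*$ be small enough for that lemma and for Step 2 below. Choose $n_1$ so that $r_{n_1}\le\omega_*$ and Lemma \ref{growth} applies to $F_n$ for all $n\ge n_1$.

\emph{Step 1: grouping by the best value.} Suppose that $e_t\ge e^{-\beta^2}$. Since $\sigma_t\le1$ and $H(-s)\le e^{-s^2/2}$ for $s\ge0$, we have $y_t^*-F_t(x_{t+1})\le2\beta\sigma_t(z_{t+1})$. Then \eqref{dom} gives $y_{t+1}\ge y_t^*-3\beta w_t(x_{t+1})$.

Put $a_t=y_{t+1}^*$. For $t\in\cT$, apply this at times $t$ and $t+1$, and use \eqref{two} and Lemma \ref{twostep}. We obtain
\begin{equation}\label{level}
f(p_t)\ge a_t-3\gamma,\qquad\max_{\cX}F_{t+1}\le a_t+7\gamma .
\end{equation}
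For $s<t$ in $\cT$, we have $F_{t+1}(p_s)=f(p_s)$ and $F_{t+1}(p_t)\ge f(p_t)-\gamma$. Lemma \ref{growth} for $F_{t+1}$ therefore gives
\begin{equation}\label{dist}
|p_s-p_t|^2\le C(a_t-a_s+\gamma).
\end{equation}
Call the first time in $\cT$ a \emph{leader}. After a leader $s$, let the next leader be the first $t\in\cT$ with $a_t\ge a_s+20\gamma$. The leaders cut $\cT$ into groups whose points have diameter at most $C\sqrt\gamma$, by \eqref{dist}. It remains to count the leaders.

\emph{Step 2: monotone paths are short.} For leaders $s<t$ we have $20\gamma\le a_t-a_s\le\omega_*$, and \eqref{level} gives
\begin{equation}\label{wrong}
(f-F_{s+1})(p_t)\ge(a_t-a_s)/2 .
\end{equation}
Label the pair $(s,t)$ with the point $\omega$ of the grid in Lemma \ref{rank}(b) for which $\omega^{1+\delta/8}<a_t-a_s\le\omega$. The number of labels that can occur is at most $T=C\log\log(16+1/\gamma)$. Call an increasing sequence of leaders a \emph{monotone path} if the labels of its consecutive pairs are nondecreasing.

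Suppose that $t_0<\dots<t_{2J_0}$ is a monotone path. For $1\le j\le J_0$, let $\omega_j$ be the label of $(t_{2j-1},t_{2j})$, and put
\[
\xi_j=p_{t_{2j}},\qquad u_j=f-F_{t_{2j-1}+1}.
\]
Then $u_j(\xi_i)=0$ for $i<j$, and $u_j(\xi_j)\ge\omega_j^{1+\delta/8}/2$ by \eqref{wrong}. Monotonicity gives $a_{t_{2i}}-a_{t_0}\le2J_0\omega_i$, so $|\xi_i-p_{t_0}|^2\le CJ_0\omega_i$ by \eqref{dist}. Let $P_j$ be the quadratic Taylor polynomial of $u_j$ at $p_{t_0}$. For small $\omega_*$ and all $i,j$,
\[
|P_j(\xi_i)-u_j(\xi_i)|\le C(J_0\omega_i)^{1+\delta/2}\le\omega_i^{1+3\delta/8}.
\]
The $J_0\times J_0$ matrix $(P_j(\xi_i))$ thus satisfies the hypotheses of Lemma \ref{rank}(b), which is impossible. Every monotone path has fewer than $2J_0$ edges.

\emph{Step 3: counting.} For a leader $t$ and a possible label $\omega$, let $\Pi_t(\omega)$ be the largest number of edges in a monotone path that ends at $t$ and has all labels at most $\omega$. This is a nondecreasing function of $\omega$ with values in $\{0,\dots,2J_0-1\}$. There are at most $(T+1)^{2J_0}$ such functions. If the pair $s<t$ has label $\omega$, appending it to a path shows that $\Pi_t(\omega)\ge\Pi_s(\omega)+1$. Distinct leaders therefore have distinct functions, and there are at most $(T+1)^{2J_0}$ leaders. \hfill$\square$

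\end{document}
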